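# On the almost everywhere convergence of recursive kernel density estimates under Parzen's tail condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $K$ be a bounded, continuously differentiable density on $R^d$ with integrable gradient and with $\|x\|^dK(x)$ bounded, and let $h_n=cn^{-\alpha}$, $0<\alpha<1/d$. We prove that the Wolverton–Wagner and Deheuvels recursive estimates are strongly consistent at almost every point for *every* density. The Parzen–Rosenblatt estimate does not have this property: for some such $K$ and some density lying in every $L^p$, $p<\infty$, it diverges at every point.

The positive result rests on a weak type (1,1) inequality for kernels averaged over an octave of bandwidths, which contains the maximal theorem of Christ and Rubio de Francia. The smoothness assumption cannot simply be omitted. Nor can the rate $\|x\|^{-d}$ be relaxed, in any dimension where Stein's question on rough maximal operators has a negative answer.

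## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors with density $f$ on $R^d$. Let $K$ be a bounded density, and write $K_h(x)=h^{-d}K(x/h)$. We compare the recursive estimate of Wolverton and Wagner [16],

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i),\tag{1}$$

with the Parzen–Rosenblatt estimate

$$g_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\tag{2}$$

when

$$h_n\to0,\qquad nh_n^d\to\infty.\tag{3}$$

The classical assumption on the kernel, going back to Parzen [11], is

$$\|x\|^dK(x)\to0\quad\text{as }\|x\|\to\infty.\tag{4}$$

Devroye [6] proves the pointwise consistency of (1) in three cases, which make up his Condition A:

- at continuity points of $f$, under (4);
- at Lebesgue points, if $f$ is bounded;
- at Lebesgue points, if $K$ has compact support.

Only the last case gives convergence almost everywhere (a.e.) for all densities. It extends to kernels with an integrable radial majorant (see [7], [8], [14]):

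$$\int\sup_{\|y\|\ge\|x\|}K(y)\,dx<\infty.\tag{5}$$

Zo's theorem [17] covers kernels with $\|\nabla K(x)\|=O(\|x\|^{-d-1})$. All these results go through the convergence $K_h*f\to f$, so they treat (1) and (2) alike. They leave open what happens under (4) for an arbitrary density.

We show that here the two estimates behave differently. Suppose that for constants $0<a\le A$,

$$\frac an\le\log\frac{h_n}{h_{n+1}}\le\frac An,\qquad n\ge1,\tag{6}$$

as is the case for $h_n=cn^{-\alpha}$. For $C^1$ kernels with integrable gradient, (4) then makes $f_n$ consistent a.e. for all densities (Theorem 2). For $g_n$, no decay condition weaker than (5) does so (Theorem 3). The reason is that $Ef_n$ mixes many bandwidths, which smooths the kernel along rays. Theorem 4 examines the hypotheses on $K$, and Section 3 treats the estimate of Deheuvels.

The mixed kernel can still be rough in the angular variable. This leads to the operator

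$$M_\Omega f(x)=\sup_{r>0}r^{-d}\int_{\|y\|<r}|\Omega(y/\|y\|)f(x-y)|\,dy .$$

Following Christ [3], Christ and Rubio de Francia [4] proved that it is of weak type (1,1) for $\Omega\in L\log L$. See [1] for starlike sets and [2] for a recent refinement of the angular condition. Stein asked whether $\Omega\in L^1$ is enough, and a counterexample is given in [18].

Our problem cannot be solved by applying [4] on each dyadic annulus and summing. Under (4), an annulus carrying mass $\epsilon_k$ then contributes $O(\epsilon_k\log(1/\epsilon_k))$, while we know only that $\sum\epsilon_k<\infty$. Theorem 1 removes this logarithm.

Its proof uses an estimate in which the angular function may change from one Calderón–Zygmund cube to another (Lemma 1 in the Appendix). An estimate of that kind appears in Tao [15]. We prove the form we need by Seeger's decomposition [12], discarding a set of large overlap as in [4]. The new step is to use this freedom to sum over all annuli and all dilations at once.

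Throughout, $|E|$ is Lebesgue measure and $C$ is a constant that may change from line to line.

## 2. Main Results

For a measurable $L\ge0$, define

$$M_Lf(x)=\sup_{h>0}\int_h^{2h}L_u*|f|(x)\,\frac{du}u .$$

**THEOREM 1.** *If*

$$\int L(x)\left(1+\log^+\big(\|x\|^dL(x)\big)\right)dx<\infty,\tag{7}$$

*then $|\{M_Lf>\lambda\}|\le C\|f\|_1/\lambda$ for all integrable $f$ and all $\lambda>0$. The constant depends only on $d$ and on the integral in (7).*

The choice $L(x)=|\Omega(x/\|x\|)|1_{\{\|x\|\le1\}}$ recovers the maximal theorem of [4]. Condition (7) also holds whenever $L$ is integrable and $\|x\|^dL(x)$ is bounded.

*Proof of Theorem 1.* We may take $f\ge0$. Let $S$ be the unit sphere. Fix a smooth $\varphi$ with $1_{[1,8]}\le\varphi\le1_{[1/2,9]}$, and for a function $\omega$ on $S$ set

$$T_j[\omega]f(x)=\int_S\int\omega(\theta)\varphi(r)f(x-2^jr\theta)\,dr\,d\theta.\tag{8}$$

For $k\in Z$ put
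$$\Omega_k(\theta)=\int_{2^k}^{2^{k+1}}L(\rho\theta)\rho^{d-1}d\rho .$$
Every interval $[h,2h]$ lies in some $[2^t,2^{t+2}]$, so polar coordinates give

$$M_Lf\le\mathcal Mf:=\sup_{t\in Z}\sum_kT_{k+t}[\Omega_k]f .$$

Moreover, by Jensen's inequality for the measure $d\rho/\rho$,

$$\sum_k\int_S\Omega_k=\int L,\qquad\sum_k\int_S\Omega_k\log^+\Omega_k\le\int L\log^+(\|x\|^dL).\tag{9}$$

Let $M^\theta$ be the one-dimensional Hardy–Littlewood operator in the direction $\theta$. Then
$$\mathcal Mf\le C\int_S\sum_k\Omega_k(\theta)M^\theta f\,d\theta .$$
This proves the theorem for $d=1$. It also shows that $\mathcal M$ is bounded on $L^2$ for every $d$.

Let $d\ge2$. By monotone convergence we may restrict $k$ and $t$ to finite sets. The operator is then continuous on $L^1$, so we may assume that $f$ is a finite combination of indicators of dyadic cubes.

The Calderón–Zygmund decomposition at height 1 gives $f=f^\circ+\sum_Qb_Q$, with finitely many disjoint dyadic cubes $Q$ of side $2^{j(Q)}$. Here $\|f^\circ\|_2^2\le2^d\|f\|_1$, $\sum|Q|\le\|f\|_1$, and

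$$b_Q=0\text{ off }Q,\qquad\int b_Q=0,\qquad\|b_Q\|_1\le2^{d+1}|Q|.\tag{10}$$

If $j\le j(Q)$, then $T_j[\omega]b_Q$ vanishes outside the concentric cube $19Q$. Hence, outside $\bigcup19Q$,

$$\mathcal Mf\le\mathcal Mf^\circ+\sum_{s\ge1}\sup_t|F_{s,t}|,\qquad F_{s,t}=\sum_QT_{j(Q)+s}[\Omega_{j(Q)+s-t}]\,b_Q .$$

Take $\gamma$ and $E_s$ from Lemma 1. For fixed $s$, split each $\Omega_k$ into the part where $\Omega_k\le2^{\gamma s}$ and the remainder. Apply Lemma 1 to the first parts, and let $V'_{s,t}$ be the contribution of the remainders. Then
$$F_{s,t}=U_{s,t}+V_{s,t}+V'_{s,t}\quad\text{outside }E_s,$$
and $E_s$ does not depend on $t$.

For fixed $Q$ and $s$, the index $k=j(Q)+s-t$ takes each value at most once as $t$ varies. Also, the first part of $\Omega_k$ has squared $L^2$ norm at most $2^{\gamma s}\int\Omega_k$. Therefore

$$\sum_t\|U_{s,t}\|_2^2\le C2^{-2\gamma s}\|L\|_1\|f\|_1,\qquad\sum_t\|V_{s,t}\|_1\le C2^{-\gamma s}\|L\|_1\|f\|_1 .$$

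For the remainders, (9) gives

$$\sum_{s,t}\|V'_{s,t}\|_1\le C\|f\|_1\sum_k\sum_{s\ge1}\int_{\{\Omega_k>2^{\gamma s}\}}\Omega_k\le C\|f\|_1 .$$

Set $U^*=\sum_s(\sum_t|U_{s,t}|^2)^{1/2}$ and $V^*=\sum_{s,t}(|V_{s,t}|+|V'_{s,t}|)$. We have shown that

$$\|\mathcal Mf^\circ\|_2^2+\|U^*\|_2^2+\|V^*\|_1\le C\|f\|_1 .$$

Outside $\bigcup19Q\cup\bigcup E_s$, a set of measure at most $C\|f\|_1$, we have $\mathcal Mf\le\mathcal Mf^\circ+U^*+V^*$. Chebyshev's inequality gives $|\{\mathcal Mf>3\}|\le C\|f\|_1$, and the theorem follows by homogeneity. ∎

We now state the assumption that replaces Condition A.

**Condition B.** *$K\le L$ for some continuously differentiable $L$ that satisfies (7) and $\int\|\nabla L\|<\infty$.*

**THEOREM 2.** *Let $K$ be a bounded density satisfying Condition B, and let $\{h_n\}$ satisfy (3) and (6). Then, for every density $f$ and almost every $x$, $f_n(x)\to f(x)$ in probability. The convergence holds with probability one (w.p.1) if in addition*

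$$nh_n^d/\log\log n\to\infty\qquad\text{or}\qquad\sum n^{-2}h_n^{-d}<\infty.\tag{11}$$

*Proof of Theorem 2.* Let $v\ge0$ be integrable, and let $N$ run through the powers of 2. The error terms $e_N$ of Lemma 2 (see Appendix) tend to zero a.e. For $d=1$ this is immediate from (3). For $d\ge2$ it holds because $\sum_N1/(Nh_N)\le C\sum_NN^{1/d-1}<\infty$.

Splitting $\{1,\dots,n\}$ into dyadic blocks, we obtain from Lemma 2 that

$$\limsup_n\frac1n\sum_{i\le n}K_{h_i}*v\le CM_Lv\quad\text{a.e.}\tag{12}$$

Take $v=|f-f^c|$, where $f^c$ is continuous with compact support. Since $K_h*f^c\to f^c$ uniformly,
$$\limsup_n|Ef_n-f|\le CM_Lv+v\quad\text{a.e.}$$
By Theorem 1, the right side exceeds $\epsilon$ on a set of measure at most $C\|v\|_1/\epsilon$. As $\|v\|_1$ can be made arbitrarily small, $Ef_n(x)\to f(x)$ a.e.

Fix such an $x$, and put $Y_i=K_{h_i}(x-X_i)$. The bandwidths decrease, so $0\le Y_i\le\|K\|_\infty h_n^{-d}$ for $i\le n$. Hence

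$$\operatorname{Var}f_n(x)\le\frac{\|K\|_\infty}{nh_n^d}\,Ef_n(x).\tag{13}$$

Since $Ef_n(x)$ is bounded, the maximal form of Bernstein's inequality gives

$$P\Big\{\max_{k\le n}\Big|\sum_{i\le k}(Y_i-EY_i)\Big|>\epsilon n\Big\}\le2\exp(-cnh_n^d)$$

for some $c>0$ independent of $n$. This proves convergence in probability.

Under the first condition in (11), these bounds are summable along $n=2^p$. Under the second they are also summable, because monotonicity gives $\sum_p1/(2^ph_{2^p}^d)<\infty$. The Borel–Cantelli lemma completes the proof. ∎

*Remark 1. (Kernels satisfying Condition B).* If $K$ is $C^1$ with integrable gradient, we may take $L=K$ whenever $\|x\|^dK(x)$ is bounded, in particular under (4). We may also do so whenever $\int K(x)\log(1+\|x\|)\,dx<\infty$.

Every kernel satisfying (5) is covered too, with no smoothness. Let $\beta\ge0$ be smooth, compactly supported and equal to 1 on the unit ball. Put $c_0=\sup K$ and $c_k=\sup_{\|x\|\ge2^{k-1}}K(x)$ for $k\ge1$, and take $L(x)=\sum_{k\ge0}c_k\beta(2^{-k}x)$.

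*Remark 2. (Arbitrary bandwidths).* Suppose that $K$ satisfies (7) and is nonincreasing along each ray from the origin. Then $K_h\le2^dK_u$ for $h\le u\le2h$, so Theorem 1 gives $K_h*f\to f$ a.e. Theorems 2, 3 and 5 of [6] use Condition A only through this convergence. For these kernels they therefore hold a.e. for all densities, without (6) and without smoothness.

The next theorem shows that recursion is essential in Theorem 2.

**THEOREM 3.** *Let $\psi>0$ be nonincreasing on $(0,\infty)$ with $\int_1^\infty\psi(r)r^{d-1}dr=\infty$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(0)=0$. Assume (3) and $h_{n+1}/h_n\to1$. There are a bounded $C^\infty$ density $K$ and a density $f$ with*

$$K(x)\le\psi(\|x\|),\qquad\int\|\nabla K\|\le1,\qquad\int\Phi(f)<\infty,$$

*such that, for every $x$, $\limsup g_n(x)=\infty$ w.p.1.*

Take $\psi(r)=r^{-d}/\log(e+r)$, $\Phi(t)=e^t-1$ and $h_n=n^{-\alpha}$ with $0<\alpha<1/d$. With the same kernel, bandwidths and data, $f_n$ is then strongly consistent a.e., while $g_n$ is consistent nowhere.

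*Proof of Theorem 3.* For each $m\ge1$ choose an integer $q=q_m\ge4$ and consider

$$A_m=\{y:\|y\|\le m+1,\ \operatorname{dist}(y_1/w_m,Z)\le2/q\},$$

where $w_m\le1$ will be fixed below. Since $|A_m|\le C(m+1)^d/q$, we can choose the $q_m$, independently of the $w_m$, so that
$$\sum4^m|A_m|\le1,\qquad\sum\Phi(4^m+1)|A_m|<\infty .$$
Let $f=\sup_m4^m1_{A_m}+c1_{[0,1]^d}$, with $c\in[0,1]$ chosen to make $f$ a density. Then $\int\Phi(f)<\infty$.

*The kernel.* Let $p$ be smooth, 1-periodic and not identically zero, with $0\le p\le1$. Choose it to be supported on the numbers $z$ whose fractional part begins, in base $q$, with the digits $0,1,\dots,q-1$. On its support,

$$q^lz\in l/q+[0,1/q]+Z,\qquad0\le l<q.\tag{14}$$

Let $\chi$ be a nonzero smooth function supported in $(1,2)$, with $0\le\chi\le1$. Consider the functions

$$u\mapsto\psi(2^{k+1})\,\chi(2^{-k}\|u\|)\,p(u_1/T),\qquad k\ge1.$$

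Put $a_k=2^{kd}\psi(2^{k+1})$, so that $\sum a_k=\infty$. As $k\to\infty$, the $k$-th function has integral $(c_p+o(1))a_k$, where $c_p>0$ does not depend on $T$. Its gradient has $L^1$ norm at most $Ca_k(\|p'\|_\infty/T+2^{-k})$. Fix $T$ so large that the latter is at most the former for all large $k$.

By adding finitely many of these functions and multiplying by a constant at most 1, we obtain $K^{(m)}$ with
$$\int\|\nabla K^{(m)}\|\le\int K^{(m)}=2^{-m}.$$
Use disjoint sets of indices $k$ for different $m$, and put $K=\sum K^{(m)}$.

*Divergence.* Since $h_n\to0$ and $h_{n+1}/h_n\to1$, every sufficiently small positive number is approximated by some $h_n$ with arbitrarily small relative error. So for $w_m$ small there are indices $n_0,\dots,n_{q-1}$ such that, on the support of $K^{(m)}$,

$$|h_{n_l}u_1/w_m-q^lu_1/T|\le1/q,\qquad\|h_{n_l}u\|\le1.$$

Given $\|x\|\le m$, choose $l$ with $x_1/w_m\in l/q+[0,1/q]+Z$. By (14), $x-h_{n_l}u\in A_m$ for every $u$ in the support of $K^{(m)}$. Thus $Eg_{n_l}(x)\ge4^m2^{-m}$.

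It follows that, for every $x$, $Eg_n(x)\to\infty$ along a subsequence. Inequality (13) also holds for $g_n$, so $g_n(x)\to\infty$ in probability along that subsequence. Hence $\limsup g_n(x)=\infty$ w.p.1. ∎

We return to $f_n$ and consider the two hypotheses on the kernel.

**THEOREM 4.** *Assume (3) and (6). In each of the following cases there are a bounded density $K$ with the stated properties and a density $f$ such that $\limsup f_n(x)=\infty$ w.p.1 for all $x$ in a set of positive measure.*

*(i) In every dimension, $K$ satisfies (4), with no smoothness required.*

*(ii) Suppose that in dimension $d$ the operator $M_\Omega$ fails to be of weak type (1,1) for some $\Omega\in L^1(S)$, as in the counterexample of [18]. Let $\rho(r)\to\infty$ be given. Then $K$ is $C^\infty$, has integrable gradient, and satisfies $K(x)\le\rho(\|x\|)\|x\|^{-d}$ for large $\|x\|$.*

*Proof of Theorem 4.* We construct nonnegative $K^{(m)}$ and $f^{(m)}$, each of integral at most $2^{-m}$, such that

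$$\sup_n\frac1n\sum_{i\le n}K^{(m)}_{h_i}*f^{(m)}\ge m\tag{15}$$

on a subset of $[0,1]^d$ of measure at least $c_d>0$. The $K^{(m)}$ will be supported in disjoint annuli that move out to infinity.

Let $K$ and $f$ be the respective sums, completed to densities by smooth nonnegative functions of compact support. Then $\sup_nEf_n(x)=\infty$ on a set of measure at least $c_d$, and (13) finishes the proof as above.

We use the following consequence of (6). For each $r<h_1$, the least $N=N(r)$ with $h_N\le r$ satisfies

$$e^{-2A}r\le h_i\le r,\qquad N\le i\le2N.\tag{16}$$

*Case (i).* The construction is a form of Rokhlin's lemma [10], in the spirit of Marstrand's example [9].

Put $B=8\cdot3^dm2^m$. Let $V(u)=m^{-1}\|u\|^{-d}$ on a distant annulus and $V=0$ elsewhere, the annulus being chosen so that $\int V=B$. Put $\ell=2A+1$ and take an integer $\Lambda\ge2^{m+2}B\ell$.

Consider the blocks (16) for $r=e^{-p}$, where $p$ runs through $\Lambda$ consecutive integers. Take these so large that every $V_{h_i}$ involved is supported in the unit ball. For every real $z$, one of the blocks satisfies

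$$z+\log h_i\in[0,\ell]+\Lambda Z\quad\text{for all its indices }i.\tag{17}$$

Let $\mu$ be uniform on a finite grid $F\subset[-1,2]^d$. Choose the grid so fine that $V_{h_i}*\mu\ge3^{-d}B/2$ on $[0,1]^d$ for all $i$ in these blocks.

Let $G$ be the finite set of maps $x\mapsto(x-y)/h_i$, with $y\in F$ and $i$ in one of the blocks. The group of maps $u\mapsto su+b$, $s>0$, $b\in R^d$, is solvable and hence amenable. By Følner's criterion it has a nonempty finite subset $H$ with

$$\#(Hg\,\triangle\,H)\le\frac{\#H}{8\,\#G},\qquad g\in G .$$

Assign independent uniform labels to the cells of a fine cubic partition of $R^d$. For $u\in R^d$, select the $\tau\in H$ for which $\tau(u)$ has the smallest label, breaking ties in a fixed order. Let $\sigma(u)$ be the logarithm of the dilation factor of $\tau$.

If the partition is fine enough, the points $\tau(x)$, $\tau\in H\cup HG$, lie in distinct cells for all $x\in[0,1]^d$ outside a set of measure $1/8$. For such an $x$, with probability at least $7/8$, the minimizer over $Hg$ equals the minimizer over $H$ for every $g\in G$. In that event,

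$$\sigma((x-y)/h_i)=\sigma(x)+\log h_i\quad\text{for all the }y\text{ and }i\text{ considered}.\tag{18}$$

Take an independent $\zeta$, uniform on $[0,\Lambda]$, and set
$$K^{(m)}=V\,1_{\{\sigma+\zeta\in[0,\ell]+\Lambda Z\}} .$$
Its expected integral is $B\ell/\Lambda\le2^{-m}/4$. By Markov's inequality there is an outcome for which $\int K^{(m)}\le2^{-m}$ and (18) holds on at least half of $[0,1]^d$. Fix it.

At a point where (18) holds, (17) supplies a block throughout which $K^{(m)}_{h_i}*\mu(x)=V_{h_i}*\mu(x)$. The average up to the end of that block is at least $3^{-d}B/4=2m2^m$.

Only finitely many indices are involved, and translation is continuous in $L^1$. We may therefore mollify $\mu$ to a density and retain the lower bound $m2^m$ on a set of measure $1/4$. Let $f^{(m)}$ be $2^{-m}$ times this density. Then (15) holds, and (4) follows from $\|u\|^dK^{(m)}(u)\le1/m$.

*Case (ii).* Put $Z_r(y)=r^{-d}\Omega(y/\|y\|)1_{\{r<\|y\|\le2r\}}$. For nonnegative $\Omega$ and $v$ we have $M_\Omega v\le C\sup_jZ_{2^j}*v$.

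Let $\Lambda$ be arbitrarily large. By the hypothesis, monotone convergence and approximation in $L^1$, there are a smooth $\Omega\ge0$ with $\int_S\Omega\le1$, an integrable $v\ge0$ of compact support, and a finite $J\subset Z$ such that

$$E=\{\max_{j\in J}Z_{2^j}*v>1\}\quad\text{satisfies}\quad|E|>\Lambda\|v\|_1 .$$

Let $\chi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to 1 on $[1,2e^{2A}]$. Set

$$K^{(m)}(u)=c2^{-m}R^{-d}\,\Omega(u/\|u\|)\,\chi(\|u\|/R),$$

where $c>0$ depends only on $\chi$ and $d$ and ensures $\int K^{(m)}\le2^{-m}$. For $R$ large, the supremum of $K^{(m)}$ and the $L^1$ norm of its gradient are at most $2^{-m}$, and $K^{(m)}(u)\le\rho(\|u\|)\|u\|^{-d}$ on its support. Also $K^{(m)}_{h_i}\ge c2^{-m}Z_{Rr}$ throughout the block (16).

We finish by random translation, as in Stein [13]. Choose $w$ so small that $wE\subset[-1,1]^d$, $|wE|\le1$, and $w2^j/R<h_1$ for $j\in J$. Take $\lceil1/|wE|\rceil$ independent points $z_l$, uniform in $[-1,2]^d$. For some outcome, the sets $z_l+wE$ cover a part of $[0,1]^d$ of measure at least $1-\exp(-3^{-d})$. On that part, (15) holds for

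$$f^{(m)}=\frac{2m2^m}c\sum_lv\big((\cdot-z_l)/w\big),$$

as is seen by taking $r=w2^j/R$ and $n=2N(r)$. Finally, $\int f^{(m)}\le4m2^m/(c\Lambda)\le2^{-m}$ for $\Lambda$ large. ∎

*Remark 3. (The two thresholds).* Consider smooth kernels with integrable gradient and bandwidths $cn^{-\alpha}$, $0<\alpha<1/d$. A decreasing envelope $\psi$ guarantees a.e. consistency of $g_n$ for all densities exactly when $\int_1^\infty\psi(r)r^{d-1}dr<\infty$.

For $f_n$, the envelope $Cr^{-d}$ suffices. Under the hypothesis of Theorem 4(ii), the constant $C$ cannot be replaced by any function tending to infinity. For $d=1$ no envelope is needed, since the proof of Theorem 1 then uses only $\int L<\infty$. We do not claim that the power of the logarithm in (7) is optimal.

## 3. A Note on the Estimate of Deheuvels

Put $H_n=\sum_{i\le n}h_i^d$. The estimate of Deheuvels [5] is

$$\tilde f_n(x)=H_n^{-1}\sum_{i=1}^nK((x-X_i)/h_i).$$

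**THEOREM 5.** *Let $K$ be a bounded density satisfying Condition B. Assume (6) and $H_n\to\infty$. If $d=1$, assume also that $H_n/\log n\to\infty$. Then, for every density $f$ and almost every $x$, $\tilde f_n(x)\to f(x)$ w.p.1.*

*Proof of Theorem 5.* Let $N$ run through the powers of 2. By monotonicity, $\sum_{N\le n}Nh_N^d\le2H_n$. For integrable $v\ge0$, Lemma 2 therefore gives

$$\sum_{i\le n}h_i^d\,K_{h_i}*v\le CH_nM_Lv+\sum_{N\le n}Nh_N^d\,e_N .$$

If $d=1$, the last sum is $O(\log n)$. If $d\ge2$, its integral over any unit ball is at most $C\|v\|_1\sum_Nh_N^{d-1}$, which is finite because $h_{2N}\le e^{-a/2}h_N$. In either case the last sum is $o(H_n)$ a.e.

Thus (12) holds with the weights $h_i^d/H_n$ in place of $1/n$. The approximation argument in the proof of Theorem 2 gives $E\tilde f_n(x)\to f(x)$ a.e.

Fix such an $x$. Put $W_i=K((x-X_i)/h_i)$ and $B_n=H_n+\sum_{i\le n}EW_i$. Then $B_n\uparrow\infty$, $B_n=O(H_n)$, and

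$$\sum_{n\ge2}\frac{\operatorname{Var}W_n}{B_n^2}\le\|K\|_\infty\sum_{n\ge2}\frac{B_n-B_{n-1}}{B_n^2}\le\frac{\|K\|_\infty}{B_1}.$$

This is the telescoping argument of [6]. Kolmogorov's strong law now gives $\sum_{i\le n}(W_i-EW_i)=o(H_n)$ w.p.1. ∎

## APPENDIX

**LEMMA 1.** *Let $d\ge2$, $s\ge1$ and $\gamma=1/(16(d+2))$. Let $\{Q\}$ be a finite family of disjoint dyadic cubes, with bounded functions $b_Q$ satisfying (10). There is a set $E_s$, depending only on $s$ and the cubes, with $|E_s|\le C2^{-s}\sum|Q|$ and with the following property. For any bounded functions $\omega_Q$ on $S$,*

$$\sum_QT_{j(Q)+s}[\omega_Q]\,b_Q=U+V\quad\text{outside }E_s,$$

*where*

$$\|U\|_2^2\le C2^{-3\gamma s}\sum_Q|Q|\,\|\omega_Q\|_2^2,\qquad\|V\|_1\le C2^{-\gamma s}\sum_Q|Q|\,\|\omega_Q\|_1 .$$

*Proof.* Take a maximal $2^{-s}$-separated set $\{e_\nu\}\subset S$. It has $O(2^{s(d-1)})$ points. Partition $S$ into Borel sets $S_\nu$, each within distance $2^{-s}$ of $e_\nu$, and put
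$$u_{Q,\nu}=T_{j(Q)+s}[\omega_Q1_{S_\nu}]\,b_Q .$$

The operator (8) is convolution with $\omega(y/\|y\|)\varphi(2^{-j}\|y\|)2^{-j}\|y\|^{1-d}$. The squared $L^2$ norm of this function is at most $C2^{-jd}\|\omega\|_2^2$. By Young's inequality,

$$\|u_{Q,\nu}\|_2^2\le C2^{-sd}|Q|\,\|\omega_Q1_{S_\nu}\|_2^2.\tag{19}$$

Both $Q$ and the support of $u_{Q,\nu}$ lie in a cylinder $R_{Q,\nu}$ with the same centre as $Q$, axis $e_\nu$, radius $C_02^{j(Q)}$ and half-length $C_02^{j(Q)+s}$, where $C_0=9+\sqrt d$. For fixed $\nu$ these cylinders are homothetic, and $|9R_{Q,\nu}|\le C_12^s|Q|$.

*The exceptional set.* Put $n_\nu=\sum_Q1_{3R_{Q,\nu}}$. Expand $n_\nu^M$, and order the cubes in each term as $Q_1,\dots,Q_M$ with nonincreasing sides. A term can be nonzero only if $Q_{i+1}\subset9R_{Q_i,\nu}$ for each $i$, and its integral is at most $C_12^s|Q_M|$.

The cubes are disjoint, so the admissible $Q_{i+1}$ have total measure at most $C_12^s|Q_i|$. Summing successively over $Q_M,\dots,Q_2$ gives

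$$\int n_\nu^M\le M!\,(C_12^s)^M\sum|Q|,$$

and hence

$$\int\Big(\exp\frac{n_\nu}{2C_12^s}-1\Big)\le\sum|Q| .$$

The set $E_s=\bigcup_\nu\{n_\nu>2C_1ds2^s\}$ therefore has measure at most $C2^{s(d-1)}e^{-ds}\sum|Q|\le C2^{-s}\sum|Q|$.

Retain the pair $(Q,\nu)$ if $R_{Q,\nu}\not\subset E_s$. The functions $u_{Q,\nu}$ of the other pairs vanish outside $E_s$.

For fixed $\nu$, no point $x$ lies in more than $Cs2^s$ retained cylinders. To see this, take a smallest retained cylinder containing $x$, and a point $x'\notin E_s$ in it. Every retained $R_{Q,\nu}$ containing $x$ has $x'\in3R_{Q,\nu}$, so their number is at most $n_\nu(x')$.

Let $u_\nu$ be the sum of the retained $u_{Q,\nu}$. By the Cauchy–Schwarz inequality and (19),

$$\sum_\nu\|u_\nu\|_2^2\le Cs2^{-s(d-1)}\sum_Q|Q|\,\|\omega_Q\|_2^2.\tag{20}$$

*The term $U$.* Put $\delta=2\cdot2^{-4\gamma s}$, and fix an even smooth $\eta$ with $1_{[-1,1]}\le\eta\le1_{[-2,2]}$. Let $P_\nu$ be the Fourier multiplier operator with symbol $\eta\big(\xi\cdot e_\nu/(\delta\|\xi\|)\big)$. Define

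$$U=\sum_\nu P_\nu u_\nu,\qquad V=\sum_\nu(I-P_\nu)u_\nu .$$

At any $\xi\ne0$, at most $C\delta2^{s(d-1)}$ of the symbols are nonzero. Plancherel's theorem and (20) give
$$\|U\|_2^2\le Cs\delta\sum_Q|Q|\,\|\omega_Q\|_2^2 ,$$
and $s\delta\le C2^{-3\gamma s}$.

*The term $V$.* Since $\delta^{-d-2}\le2^{s/4}$, it suffices to prove

$$\|(I-P_\nu)u_{Q,\nu}\|_1\le C\delta^{-d-2}2^{-s/2}\|\omega_Q1_{S_\nu}\|_1\|b_Q\|_1.\tag{21}$$

The symbol is homogeneous of degree zero, so we may rescale to $j(Q)+s=0$. Then $Q$ has side $2^{-s}$.

Use a smooth dyadic partition of unity to write the symbol of $I-P_\nu$ as $\sum_{l\in Z}m(2^{-l}\xi)$, with $m$ supported in $1/2\le\|\xi\|\le2$. Let $G_l$ be the inverse Fourier transform of $m(2^{-l}\xi)$. The derivatives of $m$ of order $k$ are $O(\delta^{-k})$. Integrating by parts $d+1$ times gives $\|\nabla G_l\|_1\le C2^l\delta^{-d-1}$. Since $\int b_Q=0$,

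$$\|G_l*b_Q\|_1\le C2^{l-s}\delta^{-d-1}\|b_Q\|_1.\tag{22}$$

For $\theta\in S_\nu$ we have $|\xi\cdot\theta|\ge\delta\|\xi\|/2$ on the support of $m$. The derivatives of $m(\xi)/(\xi\cdot\theta)$ of order $k$ are therefore $O(\delta^{-k-1})$. It follows that $G_l=\theta\cdot\nabla G_{l,\theta}$ with $\|G_{l,\theta}\|_1\le C2^{-l}\delta^{-d-2}$. An integration by parts in $r$ yields

$$\Big\|\int\varphi(r)G_l(\cdot-r\theta)\,dr\Big\|_1\le\|\varphi'\|_1\|G_{l,\theta}\|_1\le C2^{-l}\delta^{-d-2}.\tag{23}$$

By (22) and (23),

$$\|G_l*u_{Q,\nu}\|_1\le C\delta^{-d-2}\min(2^{l-s},2^{-l})\,\|\omega_Q1_{S_\nu}\|_1\|b_Q\|_1 .$$

Summation over $l$ proves (21). ∎

**LEMMA 2.** *Assume Condition B and (6), and let $v\ge0$ be integrable. For each $N\ge1$,*

$$\frac1N\sum_{N\le i<2N}K_{h_i}*v\le CM_Lv+e_N,$$

*where $e_N\ge0$ and $\int_Be_N\le C\|v\|_1/(Nh_N)$ for every ball $B$ of radius 1. If $d=1$, then $e_N\le C\|v\|_1/(Nh_N)$ everywhere.*

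*Proof.* Put $D(u)=\|u\|\,\|\nabla L(u)\|$. Then $h\,\partial_hL_h\le D_h$, so for $h_{i+1}\le h\le h_i$,

$$L_{h_i}\le L_h+\int_{h_{i+1}}^{h_i}D_r\,\frac{dr}r .$$

Average this over $h\in[h_{i+1},h_i]$ with respect to $dh/h$. By (6), the interval has measure at least $a/(2N)$. Summing over $i$ gives

$$\frac1N\sum_{N\le i<2N}K_{h_i}\le\frac2a\int_{h_{2N}}^{h_N}L_h\,\frac{dh}h+\Delta_N,\qquad\Delta_N=\frac1N\int_{h_{2N}}^{h_N}D_h\,\frac{dh}h .$$

Since $h_N\le e^Ah_{2N}$, the convolution of the first term with $v$ is at most $CM_Lv$. Put $e_N=\Delta_N*v$.

For any ball $B$ of radius 1, the set $\{h:hu\in B\}$ has length at most $2/\|u\|$. Hence

$$\int_B\Delta_N=\frac1N\int D(u)\int_{h_{2N}}^{h_N}1_{\{hu\in B\}}\,\frac{dh}h\,du\le\frac2{Nh_{2N}}\int\|\nabla L\| .$$

The bound is uniform in the centre of $B$, so the integral estimate for $e_N$ follows by Fubini's theorem.

If $d=1$, the substitution $u=y/h$ gives $\Delta_N(y)\le\|L'\|_1/(Nh_{2N})$ for all $y$, which proves the pointwise estimate. ∎
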